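# Finding the Hubs of Two-Tier Gaussian Graphical Models: Sample Complexity and the $L_{1,2}$ Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering all links of a Gaussian graphical model on $p$ nodes takes at least of order $\log p$ observations. We ask how many are needed to find its hubs. We study two-tier networks with links of constant strength and well-conditioned shocks. The target is a core of fixed size whose shocks are independent of the other shocks. Each core node has at least $d\ge p^{\epsilon}$ followers, and shares few of them with any one outside node. Let $V\le p^{2-\epsilon}$ bound the sum of squared degrees outside the core, which corresponds to the squared $L_{1,2}$ norm of the rest of the precision matrix, and let $s=\log(d/\sqrt V)$. The minimax number of observations needed to list the core, without listing any node of much smaller degree, is of order
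$$\sqrt{s^2+\log p}-s .$$
A polynomial-time procedure attains this order. It is $\sqrt{\log p}$ when $d^2\asymp V$. For unions of stars with power-law degrees, listing the largest hub takes $(\log p)^{1/2+o(1)}$ observations if the degree distribution has infinite variance, and of order $\log p$ otherwise. For a fixed number of observations, we give a necessary and sufficient condition for exact recovery of the core.

## 1. Introduction

A Gaussian graphical model links two variables when they are dependent given all the others. For $\mathbf X\sim\mathcal N(0,\Omega^{-1})$ in $\mathbb R^p$, the links are the non-zero off-diagonal entries of $\Omega$. In economics the nodes are typically firms or banks observed over $T$ periods, and interest often centers on the few nodes with many links.

Chiong and Moon (2018) argue that estimation should take account of how the links are distributed over the nodes. They measure this by
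$$\|\Omega\|_{1,2}^2=\sum_{l=1}^p d_l^2,\qquad d_l=\sum_{i=1}^p|\Omega_{il}|,$$
the second moment of the weighted degrees, and use it as a penalty. From twenty annual observations they estimate a network of firms with a three-firm core. Their theory holds $p$ fixed and lets $T$ grow. It leaves open when a short panel can reveal a core at all, and whether the $L_{1,2}$ norm has any role beyond that of a penalty.

We answer both questions for networks in which an upper tier of nodes drives a lower tier of followers, through links of constant strength. The upper tier may contain any number of hubs. We look for a fixed number of them, the core. Each core node has at least $d$ followers, with $d$ polynomial in $p$. We assume that core shocks are independent of the other shocks, and that no outside node shares a large part of a core node's followers. Let $V$ bound the sum of squared degrees outside the core.

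Our main finding is that the minimax number of periods has the order of the positive root $T_*$ of
$$T_*\Big(T_*+\log\frac{d}{\sqrt V}\Big)=\log p. \tag{1.1}$$
The degrees matter only through $d^2/V$, which compares a hub's contribution to $\|\Omega\|_{1,2}^2$ with the contribution of the rest of the network. For fixed $a>0$, there are three main regimes.

| $d^2/V$ | $p^{a}$ | $\asymp 1$ | $p^{-a}$ |
|---|---|---|---|
| Order of the periods needed | $1$ | $\sqrt{\log p}$ | $\log p$ |

The middle regime contains the largest hub of a power-law network with infinite-variance degrees. We treat power laws separately, with lower bounds that hold within the power-law family.

The upper bound uses a new procedure. It asks whether the series of a node sits at a local peak of a sum of high powers of sample correlations. Bézout's theorem shows that peaks are too rare for an ordinary node to hit one by chance. The lower bound shows that many smaller hubs can hide a large one, even when the identities of the smaller hubs are revealed. This is why the noise level is $V$ and not $p$.

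Section 2 describes the model and the estimators. Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix.

### 1.1 Related literature

Recovery of a whole sparse graph requires at least of order $\log p$ observations (Wang, Wainwright and Ramchandran, 2010). Tan et al. (2014) find hubs by estimating the graph with a hub-promoting penalty. Sánchez Gómez et al. (2025) target hubs directly, under a different definition. With the sample covariance matrix, their guarantee needs $T$ at least of order $p$. Brownlees and Mesters (2021) and Kapetanios, Pesaran and Reese (2021) detect dominant units in panels where both dimensions are large. Hero and Rajaratnam (2012) keep $T$ fixed and derive Poisson limits for the number of discoveries in correlation screening.

The closest results concern epidemics. Mossel and Sridhar (2024) show that nodes of degree above $p^{3/4}$ can be found from a bounded number of cascades, and that degrees below $\sqrt p$ require nearly $\log p$ cascades. Brandenberger, Mossel and Sridhar (2025) locate the transition at $\sqrt p$. Both papers assume that all but boundedly many nodes have degree $p^{o(1)}$. Mossel and Sridhar ask what happens in Gaussian graphical models. We answer this for two-tier networks, allow the other degrees to be large, and determine the sample size inside the transition.

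Several ingredients have precedents. Sums of powers of correlations are the connectivity scores of Zhang and Horvath (2005). Kannan and Vempala (2016) use a nonlinear amplification to pass a square-root barrier in a planted matrix problem. Estimating factors from a $T\times T$ Gram matrix goes back to Connor and Korajczyk (1986). Combining the area formula with Bézout's theorem is standard in real geometry (Yomdin and Comte, 2004). When there are no smaller hubs, our lower bound is a sparse-mixture argument of the kind used by Mossel and Sridhar. The repeated correction of a Monte Carlo error in Lemma 4 is in the spirit of Halton (1962).

## 2. Setup

We observe $T$ independent draws of $\mathbf X$. Write $x_i\in\mathbb R^T$ for the series of node $i$, and $L=\log p$. For a set $A$ of nodes, $M_A$ is the projection onto the orthogonal complement of $\{x_a:a\in A\}$. Norms are Euclidean or spectral unless stated otherwise. Fix an integer $k\ge1$ and constants $\epsilon\in(0,1)$ and $\kappa\ge3k$.

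**Assumption 1 (two tiers).** After each variable is multiplied by some positive constant,
$$\mathbf X=(I+B)\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Psi).$$
Say that $i$ *follows* $l$ if $B_{il}\ne0$. We require:

1. The eigenvalues of $\Psi$ lie in $[1/\kappa,\kappa]$.
2. Non-zero entries of $B$ have absolute value at least $1/\kappa$, and $\sum_l|B_{il}|\le\kappa$ for every $i$.
3. No node both follows and is followed.

Let $N_l$ be the set of followers of $l$, and $n_l=|N_l|$. Since $B^2=0$, we have $\Omega=(I-B)'\Psi^{-1}(I-B)$ in this scale. If $\Psi$ is diagonal, each follower is linked exactly to the nodes it follows, which is a core-periphery graph. A non-diagonal $\Psi$ allows further links.

**Assumption 2 (core).** There is a set $C$ of $k$ nodes such that:

(a) $n_j\ge d$ for every $j\in C$, and $\varepsilon_C$ is independent of the other shocks;

(b) $\sum_{l\notin C}(1+n_l)^2\le V$;

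(c) $|N_j\cap N_l|\le p^{-\epsilon}n_j$ for all $j\in C$ and $l\notin C$.

Core nodes may be correlated, may have very different degrees, and may share all their followers with each other. Nodes outside $C$ may have more than $d$ followers. Let $\mathcal G(d,V)$ be the class of networks, with their cores, that satisfy both assumptions. Throughout, $d$ is an integer and
$$p^{\epsilon}\le d\le \frac{p}{40k},\qquad p\le V\le p^{2-\epsilon}. \tag{2.1}$$

We say that a list $\hat C$ **finds the core** if
$$C\subseteq\hat C\subseteq\{j:n_j>dp^{-\epsilon}\}.$$
If no node outside the core has more than $dp^{-\epsilon}$ followers, this means $\hat C=C$.

**The peak estimator.** If $T>L^2$, keep only the first $\lfloor L^2\rfloor$ periods. Let $n=T-k+1\ge2$. For a set $A$ of $k-1$ nodes and $i\notin A$, put $u_i=M_Ax_i/\|M_Ax_i\|$. These vectors lie on a unit sphere in dimension $n$. For $v$ on that sphere and an integer $q\ge1$, put $t_i=v'u_i$ and $w_i=u_i-t_iv$, and define
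$$g(v)=\sum_{i\notin A}t_i^{2q-1}w_i,\qquad H(v)=\sum_{i\notin A}\big\{t_i^{2q}I-(2q-1)t_i^{2q-2}w_iw_i'\big\}. \tag{2.2}$$
Here $H(v)$ acts on the tangent space at $v$. Up to the factor $2q$, these are the gradient and the negative Hessian of $\sum_it_i^{2q}$ on the sphere. At $v=u_j$, $t_i$ is the sample partial correlation of $i$ and $j$ given $A$.

The estimator $\hat C_{\rm peak}$ contains $j$ if, for some $A\not\ni j$ and some $q\le L$,
$$\lambda:=\lambda_{\min}(H(u_j))\ge dp^{-\epsilon/8}\quad\text{and}\quad\|g(u_j)\|\le\delta\lambda,\qquad\text{where }\ \delta=L^{-4}p^{-(k+1)/(n-1)}. \tag{2.3}$$
It uses $k$, $d$ and $\epsilon$, which define the target. It does not use $V$, $\kappa$ or the units of measurement.

**The spectral estimator.** For fixed $T>k$ we also use
$$\hat C_{\rm spec}=\operatorname*{argmin}_{|S|=k}\big\|M_S\big(G-\lambda_{\min}(G)I\big)\big\|,\qquad G=\sum_{i=1}^p\frac{x_ix_i'}{\|x_i\|^2}. \tag{2.4}$$

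### 2.1 Motivating Example

Take one hub with $d=p^{2/3}$ followers, and arrange the remaining nodes in stars of size about $D$. The number of links is of order $p$ for every $D\ge2$, but $V\asymp pD$.

For $D=2$, the results below show that eight periods suffice. For $D=p^{1/3}$, the minimax number of periods is of order $\sqrt{\log p}$. For $D=p^{1/2}$, it is of order $\log p$, although the hub is still far larger than every other node. The number of links does not distinguish these cases, and the $L_{1,2}$ norm does.

## 3. Theoretical properties

Let $s=\log(d/\sqrt V)$. The root of (1.1) is
$$T_*=\tfrac12\big(\sqrt{s^2+4L}-s\big)\asymp\sqrt{s^2+L}-s .$$

**Theorem 1.** *Fix $\eta\in(0,1)$. There are positive constants $c_*$ and $K_*$, depending only on $k,\epsilon,\kappa,\eta$, such that the following holds for all large $p$ and all $d,V$ satisfying (2.1).*

*(i) If $T\ge K_*T_*$, then $\hat C_{\rm peak}$ finds the core with probability at least $1-\eta$, for every member of $\mathcal G(d,V)$.*

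*(ii) If $T\le c_*T_*$, then every estimator finds the core with probability at most $\eta$ for some member of $\mathcal G(d,V)$. This member can be taken to have diagonal $\Psi$.*

In particular, $o(\log p)$ periods suffice exactly when $d^2/V\ge p^{-o(1)}$. A bounded number suffices exactly when $d^2/V$ grows like a power of $p$.

Equation (1.1) has an informal reading. Taking $q$ proportional to $T$ suppresses unrelated nodes by a factor $e^{-cT}$ relative to the followers. The followers then reveal the direction of the hub's series to within about $e^{-(s+cT)}$. An unrelated series comes that close with probability about $e^{-T(s+cT)}$, and there are $p$ such series.

The next statement relates $d$ and $V$ to the precision matrix.

**Proposition 1.** *Suppose that Assumption 1 holds and that the absolute row sums of $\Psi^{-1}$ are at most $\kappa$, as they are for diagonal $\Psi$. In the scale of Assumption 1,*
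$$\kappa^{-3}(1+n_l)\le d_l\le2\kappa^3(1+n_l)\qquad\text{for every }l.$$

Thus the sum in Assumption 2(b) is, up to constants, the squared $L_{1,2}$ norm of the non-core columns of $\Omega$.

The least favorable networks in Theorem 1 have many stars of similar size. We next impose a power law. For $\zeta>1$, let
$$\bar n_l=\big\lfloor(\theta_\zeta p/l)^{1/\zeta}\big\rfloor,\qquad\theta_\zeta=\frac{\zeta-1}{100\,\zeta}.$$
Let $\mathcal P_\zeta$ consist of the networks satisfying Assumption 1 in which $\Psi$ is diagonal, each node follows at most one node, and the nodes can be ordered so that $\bar n_l/8\le n_l\le8\bar n_l$ for all $l$. The corresponding degree distribution has tail index $\zeta$, so its variance is infinite exactly when $\zeta\le2$.

**Theorem 2.** *Let $k=1$, $\zeta>1$ and $0<\epsilon<\min(1/\zeta,\,2-2/\zeta)$. Let the core be a node with the most followers, and let $d=\lceil\bar n_1/8\rceil$. For fixed $\eta\in(0,1)$, parts (i) and (ii) of Theorem 1 hold over $\mathcal P_\zeta$ with the following thresholds, where the constants may also depend on $\zeta$.*

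| Tail index | (i) holds if $T\ge$ | (ii) holds if $T\le$ |
|---|---|---|
| $1<\zeta<2$ | $K_*\sqrt{\log p}$ | $c_*\sqrt{\log p/\log\log p}$ |
| $\zeta=2$ | $K_*\sqrt{\log p}$ | $c_*\sqrt{\log p}$ |
| $\zeta>2$ | $K_*\log p$ | $c_*\log p$ |

For $\zeta<2$, the largest hub has far more than $\sqrt p$ followers, yet no fixed number of periods finds it. The smaller hubs prevent this. In Theorem 2 the list may contain other large hubs along with the largest one.

For fixed $T$ we can give the exact threshold. It depends on how far the core nodes share their pattern of links. For $1\le m\le k$, let $\mathcal G_m(d,V)$ be defined by Assumptions 1, 2(a) and 2(b), together with:

(d) for every non-empty $U\subseteq C$, the columns of $B$ indexed by $U$ have at least $\lceil|U|/m\rceil$ singular values that are at least $\sqrt d/\kappa$.

For $m=k$, condition (d) follows from 2(a). For $m=1$, it says that the core nodes have linearly independent patterns of links.

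**Theorem 3.** *Fix $T>k$ and $1\le m\le k$, and let $p\to\infty$ under (2.1). Some estimator equals $C$ with probability tending to one, uniformly over $\mathcal G_m(d,V)$, if and only if*
$$\Big(\frac{d^2}{V}\Big)^{T-k}\Big/\,p^{2m}\longrightarrow\infty. \tag{3.1}$$
*When (3.1) holds, $\hat C_{\rm spec}$ is such an estimator.*

For example, if $d\asymp p^{\alpha}$ and $V\asymp p^{\upsilon}$ with $2\alpha>\upsilon$, the least sufficient number of periods is $k+1+\lfloor2m/(2\alpha-\upsilon)\rfloor$.

### 3.1 Computational details

For each $(j,A,q)$, rule (2.3) needs one pass over the nodes and one eigenvalue of a matrix of order at most $L^2$. The total cost is $p^{k+1}$ times a power of $\log p$. For fixed $T$, the spectral estimator costs $O(p^k)$. Neither estimator forms an estimate of $\Omega$.

## 4. Concluding remarks and policy implications

Acemoglu et al. (2012) show that the second moment of the degrees helps determine whether individual shocks survive aggregation. In two-tier Gaussian networks, the same moment determines how long a panel must be to reveal a hub. A firm that accounts for a substantial share of the squared $L_{1,2}$ norm can be flagged from asymptotically fewer periods than are needed to map the network. When its share is polynomially small, order $\log p$ periods are needed in the worst case.

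The results are asymptotic in $p$, and the constants are not optimized. They assume Gaussian observations that are independent over time, and core shocks that are independent of the other shocks. A factor $\sqrt{\log\log p}$ remains between the two bounds of Theorem 2 when $\zeta<2$.

## Appendix A. Proofs

The letters $c$ and $K$ denote positive constants that may change from line to line. They do not depend on $p$, $d$, $V$ or the network. They do not depend on $T$ either, except in Section A.4.

Both estimators are invariant to rescaling the variables, so we work in the scale of Assumption 1. Let $F$ be the $T\times k$ matrix of core series. Core nodes follow no one, so for $i\notin C$,
$$x_i=Fb_i+e_i,\qquad b_i=(B_{ij})_{j\in C},\qquad e_i=\sum_{l\notin C}(I+B)_{il}\,\varepsilon_l. \tag{A.1}$$
Here $\varepsilon_l\in\mathbb R^T$ is the series of shocks of node $l$. The $e_i$ are jointly independent of $F$, and $e_i\sim\mathcal N(0,\psi_iI_T)$ with $1/\kappa\le\psi_i\le K$.

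We begin with four lemmas.

**Lemma 1.** *Let $\mathcal I$ be a set of non-core nodes. Let $f_i$, $i\in\mathcal I$, take values in a Euclidean space, with $E\|f_i(e_i)\|^2\le\sigma^2$. Then*
$$E\Big\|\sum_{i\in\mathcal I}\big(f_i(e_i)-Ef_i(e_i)\big)\Big\|^2\le K\sigma^2V .$$
*If $\mathcal I=N_j$ with $j\in C$ and Assumption 2(c) holds, then $V$ may be replaced by $p^{-\epsilon}n_j^2$.*

*Proof.* Expand $f_i$ in orthonormal Hermite polynomials of $e_i/\sqrt{\psi_i}$, with coefficients $a_{i\alpha}$. Let $\rho_{ii'}$ be the correlation between corresponding coordinates of $e_i$ and $e_{i'}$. The left side equals $\sum_{i,i'}\rho_{ii'}\Gamma_{ii'}$, where
$$\Gamma_{ii'}=\sum_{\alpha\ne0}\rho_{ii'}^{|\alpha|-1}\langle a_{i\alpha},a_{i'\alpha}\rangle .$$
By the Schur product theorem, $\Gamma$ is positive semidefinite, and $\Gamma_{ii}\le\sigma^2$. So $\Gamma_{ii'}=\langle y_i,y_{i'}\rangle$ for vectors with $\|y_i\|\le\sigma$. By (A.1) and $\Psi\preceq\kappa I$, the left side is at most
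$$\kappa\sum_{l\notin C}\Big\|\sum_{i\in\mathcal I}\frac{(I+B)_{il}\,y_i}{\sqrt{\psi_i}}\Big\|^2\le\kappa^4\sigma^2\sum_{l\notin C}\big(\mathbb 1\{l\in\mathcal I\}+|N_l\cap\mathcal I|\big)^2 .$$
The last sum is at most $V$. For $\mathcal I=N_j$, it equals $n_j+\sum_{l\notin C}|N_l\cap N_j|^2$. Each node follows at most $\kappa^2$ nodes, so this is at most $n_j+\kappa^2p^{-\epsilon}n_j^2$. Finally, $n_j\ge p^\epsilon$. ∎

**Lemma 2.** *Let $v$ be a unit vector in $\mathbb R^n$, $n\ge2$, and let $y\sim\mathcal N(\theta v,I)$. Put $u=y/\|y\|$, $t=v'u$ and $w=u-tv$. Then $E[t^{2q-1}w]=0$, and on $v^\perp$,*
$$E\big[t^{2q}I-(2q-1)t^{2q-2}ww'\big]=hI$$
*for a scalar $h$ with the following properties.*

*(a) If $\theta=0$, then $h=0$, and $Et^{2r}\le(2r/n)^r$ for integers $r\ge1$.*

*(b) For each $c_0>0$ there is $c_1\in(0,1)$ such that $h\ge c_1^q$ whenever $\theta^2\ge c_0n$ and $q\le n$.*

*(c) If $q=1$, then $h\ge\theta^2e^{-\theta^2/2}/(n+2)$, and $Euu'=aI+hvv'$ for a scalar $a$.*

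*Proof.* The direction of $w$ is uniform in $v^\perp$ and independent of $t$. This gives the two expectations and the form of $Euu'$, with
$$h=E\Big[t^{2q}-\frac{2q-1}{n-1}\,t^{2q-2}(1-t^2)\Big].$$
A noncentral chi-square is a Poisson mixture of central ones. Hence, given $Z\sim\text{Poisson}(\theta^2/2)$, the variable $t^2$ is $\text{Beta}(Z+\frac12,\frac{n-1}2)$. The beta integral gives
$$E[t^{2q-2}(1-t^2)\mid Z]=\frac{(n-1)/2}{Z+q-1/2}\,E[t^{2q}\mid Z],\qquad\text{so}\qquad h=E\Big[\frac{Z}{Z+q-1/2}\,t^{2q}\Big].$$
For (a), use $Z=0$ and $Et^{2r}=\prod_{l<r}(2l+1)/(n+2l)$.

For (b), the Paley–Zygmund inequality gives $\Pr(Z\ge c_0n/4)\ge c$. On that event $Z/(Z+q)\ge c$, and by Jensen's inequality $E[t^{2q}\mid Z]\ge\{(Z+1/2)/(Z+n/2)\}^q\ge c^q$.

For (c), keep only the term $Z=1$. ∎

**Lemma 3.** *Define $g$ and $H$ as in (2.2) from any finite family of unit vectors in $\mathbb R^n$, $n\ge2$. For $\lambda,\gamma>0$, the set*
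$$\mathcal S=\{v:\|v\|=1,\ H(v)\succeq\lambda I,\ \|g(v)\|\le\gamma\lambda\}$$
*has uniform probability measure at most $n\{(2q+1)\gamma\}^{n-1}$.*

*Proof.* The map $g(v)=\sum_i(v'u_i)^{2q-1}u_i-\sum_i(v'u_i)^{2q}v$ is polynomial of degree at most $2q+1$. The tangential component of its derivative along the sphere is $-H(v)$. So on $\mathcal S$, its $(n-1)$-dimensional Jacobian is at least $\lambda^{n-1}$.

Let $g^{(l)}$ be $g$ with coordinate $l$ deleted. By the Cauchy–Binet formula, that Jacobian is at most $\sum_{l}|\det Dg^{(l)}|$, with derivatives taken along the sphere. By the area formula,
$$\int_{\mathcal S}|\det Dg^{(l)}|=\int_{\|y\|\le\gamma\lambda}\#\{v\in\mathcal S:g^{(l)}(v)=y,\ \det Dg^{(l)}(v)\ne0\}\,dy .$$
The points counted are nonsingular solutions of the $n$ polynomial equations $g^{(l)}(v)=y$ and $\|v\|^2=1$. By Bézout's theorem, their number is at most the product of the degrees, $2(2q+1)^{n-1}$.

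Hence the area of $\mathcal S$ is at most $2n\{(2q+1)\gamma\}^{n-1}$ times the volume of the unit ball of $\mathbb R^{n-1}$. The area of the sphere is at least twice that volume. ∎

The last lemma drives all the lower bounds. Let $\phi_v$ be the $\mathcal N(0,vI_T)$ density. Fix integers $R\ge0$ and $J,D\ge1$, and put
$$\tau=\frac1{4(R+1)^2},\qquad v_r=2-r\tau .$$
For $1\le r\le R$ and $1\le l\le J$, draw independently $z_{rl}\sim\mathcal N(0,I_T)$ and weights $W_{rl}$ with density $(2/D)\sin^2\{\pi(w-D)/D\}$ on $[D,2D]$. Given these and a vector $\mu\in\mathbb R^T$, let $\Pi$ be a Poisson process on $\mathbb R^T$ with intensity
$$\Lambda_{\mu,W}(x)=\frac p{10}\,\phi_{1+v_{R+1}}(x)+2d\,\phi_{v_0}(x-\mu)+\sum_{r,l}W_{rl}\,\phi_{v_r}(x-z_{rl}). \tag{A.2}$$
The three terms will represent isolated nodes, followers of the core, and followers of $RJ$ masking hubs. Let $P_\mu$ be the law of $Y=(z,\Pi)$. The weights are not observed. We write $\mathrm{TV}$ for total variation distance.

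**Lemma 4.** *For each $M$ there is $K$, depending only on $M$, with the following property. Put $\Xi=\{K(R+1)^3\}^T$, and suppose that $R=0$ or $J\ge2\Xi$. Then for $\|\mu\|,\|\mu'\|\le M\sqrt T$,*
$$\mathrm{TV}(P_\mu,P_{\mu'})\le\Xi\,d\,\|\mu-\mu'\|\left\{\frac{\mathbb 1\{R\ge1\}}{D\sqrt J}+\frac{(\Xi/J)^{R/2}}{\sqrt p}\right\}.$$

*Proof.* We offset the move from $\mu$ to $\mu'$ by changing the weights. Each layer $r$ of masking hubs corrects the error left by the previous one.

*Step 1: the correction.* Define $h_1=2d\{\phi_\tau(\cdot-\mu)-\phi_\tau(\cdot-\mu')\}$ and, for $1\le r\le R$,
$$\Delta_{rl}=\frac{h_r(z_{rl})}{J\phi_1(z_{rl})},\qquad h_{r+1}=h_r*\phi_\tau-\sum_l\Delta_{rl}\,\phi_\tau(\cdot-z_{rl}).$$
Since $\phi_\tau*\phi_{v_{r+1}}=\phi_{v_r}$, telescoping gives
$$\Lambda_{\mu,W}-\Lambda_{\mu',W+\Delta}=h_{R+1}*\phi_{v_{R+1}}. \tag{A.3}$$

*Step 2: its size.* Put $\|h\|_\beta^2=E\int h(y)^2e^{\beta\|y\|^2}dy$. Given the earlier layers, $h_{r+1}(y)$ is a centered average of $J$ independent, identically distributed terms. So
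$$Eh_{r+1}(y)^2\le\frac1J\,E\int\frac{h_r(z)^2\phi_\tau(y-z)^2}{\phi_1(z)}\,dz .$$
A Gaussian integral gives
$$\frac1{\phi_1(z)}\int\phi_\tau(y-z)^2e^{\beta\|y\|^2}dy=\{2\tau(1-\beta\tau)\}^{-T/2}\exp\Big\{\Big(\frac12+\frac\beta{1-\beta\tau}\Big)\|z\|^2\Big\}.$$
For $0\le\beta\le R+1$ we have $\beta\tau\le1/4$ and $\beta/(1-\beta\tau)\le\beta+1/2$. Therefore
$$\|h_{r+1}\|_\beta^2\le J^{-1}\tau^{-T/2}\|h_r\|_{\beta+1}^2 .$$
Write $h_1$ as the integral of a directional derivative of $\phi_\tau$ along the segment from $\mu$ to $\mu'$. On that segment, $\|y+\tilde\mu\|^2\le2\|y\|^2+2M^2T$. Jensen's inequality and $2\beta\le1/(2\tau)$ then give
$$\|h_1\|_\beta^2\le4d^2\|\mu-\mu'\|^2\,\tau^{-1}(2\pi\tau)^{-T/2}e^{2\beta M^2T}.$$
Iterating, for $K$ large and $1\le r\le R+1$,
$$a_r:=E\int h_r^2/\phi_1=(2\pi)^{T/2}\|h_r\|_{1/2}^2\le d^2\|\mu-\mu'\|^2\,\Xi\,(\Xi/J)^{r-1}.$$
In particular, $E\|\Delta\|^2=\sum_{r\le R}a_r/J\le2\Xi d^2\|\mu-\mu'\|^2/J$.

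*Step 3: coupling.* Condition on $z$. The square root of the weight density has a derivative with squared $L^2$ norm $\pi^2/D^2$. Squared Hellinger distance is subadditive over products, so the laws of $W$ and $W+\Delta$ are within $\pi\|\Delta\|/D$ in total variation. We can thus couple the weights $W$ under $\mu$ with the weights $W'$ under $\mu'$ so that $W'=W+\Delta$, except with that probability.

When $W'=W+\Delta$, the Kullback–Leibler divergence between the two Poisson processes is at most
$$\int\frac{(\Lambda_{\mu,W}-\Lambda_{\mu',W'})^2}{\Lambda_{\mu',W'}}\le\frac{10}p\int\frac{(h_{R+1}*\phi_{v_{R+1}})^2}{\phi_1*\phi_{v_{R+1}}}\le\frac{10}p\int\frac{h_{R+1}^2}{\phi_1}.$$
Here we used (A.3) and then the Cauchy–Schwarz inequality. Pinsker's inequality and averaging over $z$ give
$$\mathrm{TV}(P_\mu,P_{\mu'})\le\frac\pi D\sqrt{E\|\Delta\|^2}+\sqrt{5a_{R+1}/p}.$$
The bounds of Step 2 complete the proof. ∎

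### A.1 Proof of Theorem 1

By (2.1), $-L\le s\le L/2$. Hence $1\le T_*\le2L$ for large $p$.

#### Part (i)

For large $p$ we have $K_*T_*\le\lfloor L^2\rfloor$, so we may assume $K_*T_*\le T\le L^2$. Take $K_*\ge16(k+1)/\epsilon$. Then $n-1\ge K_*T_*/2$, and
$$\delta^{-1}\le L^4\exp\{\epsilon L/(8T_*)\}\le p^{\epsilon/4}. \tag{A.4}$$

*Step 1: no small node is selected.* Fix $j$ with $n_j\le dp^{-\epsilon}$, and fix $A$ and $q$. Let $g^0$ and $H^0$ be the sums (2.2) without the terms indexed by $\{j\}\cup N_j$. At most $2dp^{-\epsilon}$ terms are removed. Each has norm at most $1$ in $g$, and at most $2L$ in $H$.

Suppose that (2.3) holds. Then $\lambda\le p$, and by (A.4), $H^0(u_j)\succeq(\lambda/2)I$ and $\|g^0(u_j)\|\le2\delta\lambda$. So for some power of two $\lambda_0\in[1,p]$,
$$u_j\in\mathcal S:=\{v:H^0(v)\succeq\lambda_0I,\ \|g^0(v)\|\le8\delta\lambda_0\}.$$
The set $\mathcal S$ is determined by the series of the nodes outside $\{j\}\cup(N_j\setminus A)$. Condition on those series.

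The conditional law of $x_j$ is Gaussian with covariance $\sigma^2I_T$, and we claim that $\sigma^2\ge c$. The regression residual of $X_j$ has the form $a'\mathbf X$, with $a_j=1$ and $a_i=0$ for $i\in N_j\setminus A$. Its variance is at least $\|y\|^2/\kappa$, where $y=(I+B)'a$. Followers have no followers, so $y_i=a_i$ for $i\in N_j$. Hence
$$1=y_j-\sum_{i\in N_j\cap A}B_{ij}y_i\le(1+k\kappa^2)^{1/2}\|y\|,$$
which proves the claim.

It follows that $M_Ax_j$ has conditional density at most $K^n$ on the range of $M_A$. By Lemma 3 and polar coordinates,
$$\Pr(u_j\in\mathcal S,\ \|x_j\|\le KL)\le(KL)^n\,n\{8(2q+1)\delta\}^{n-1}\le n(KL^3\delta)^{n-1}\le L^2p^{-(k+1)}.$$
There are at most $2L^2p^k$ choices of $(j,A,q,\lambda_0)$. Since $T\le L^2$, we have $\max_j\|x_j\|\le KL$ with probability tending to one. So with probability tending to one, no node with $n_j\le dp^{-\epsilon}$ is selected.

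*Step 2: every core node is selected.* Fix $j\in C$ and take $A=C\setminus\{j\}$. Given the series in $A$, the vector $z=M_Ax_j$ is a centered spherical Gaussian in dimension $n$, with variance at least $1/\kappa$. So $\|z\|^2\ge n/(2\kappa)$, except with probability $e^{-n/16}$. Condition on a value of $F$ for which this holds.

For $i\notin C$, (A.1) gives $M_Ax_i=B_{ij}z+M_Ae_i$. Apply Lemma 2 with $v=u_j$. We have $\theta=0$ for $i\notin N_j$, and $\theta^2\ge c_0n$ for $i\in N_j$, where $c_0$ depends only on $\kappa$. The term $i=j$ adds $0$ to $g$ and $I$ to $H$. Thus, for $q\le n$,
$$E[g(u_j)\mid F]=0,\qquad E[H(u_j)\mid F]\succeq n_jc_1^q\,I .$$
For $q\le L$, each summand of $g$ and $H$ has Frobenius norm at most $3Lt_i^{2q-2}$. Apply Lemma 1 separately to $N_j$ and to the other non-core nodes, using Lemma 2(a) for the latter. This gives
$$E\big[\|g(u_j)\|+\|H(u_j)-E[H(u_j)\mid F]\|\ \big|\ F\big]\le KL\big\{p^{-\epsilon/2}n_j+\sqrt V\,(4q/n)^{q-1}\big\}. \tag{A.5}$$

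Choose
$$\gamma=\min\Big\{\frac14,\ \frac{\epsilon}{20\log(1/c_1)}\Big\},\qquad q=1+\lfloor\gamma T_*\rfloor .$$
Then $q\le\min(L,2T_*)$ and $c_1^q\ge c_1p^{-\epsilon/10}$. Enlarge $K_*$ so that $16/(K_*c_1)\le e^{-2/\gamma}$. Then $q\le n$ and
$$\{4q/(nc_1)\}^{q-1}\le e^{-2(q-1)/\gamma}\le Ke^{-2T_*}.$$
By (A.4), the right side of (A.5), divided by $\delta n_jc_1^q$, is at most
$$KLp^{-3\epsilon/20}+KL^5\exp\Big\{-s-2T_*+\frac L{2T_*}\Big\}.$$
Since $s+T_*=L/T_*$, the exponent equals $-T_*-L/(2T_*)$, which is at most $-\sqrt{2L}$. Both terms therefore tend to zero.

By Markov's inequality, with conditional probability tending to one, $\lambda\ge n_jc_1^q/2\ge dp^{-\epsilon/8}$ and $\|g(u_j)\|\le\delta\lambda$. The total probability of error is at most $ke^{-n/16}+o(1)$. This is below $\eta$ for large $K_*$.

#### Part (ii)

*Step 1: a prior on networks.* We describe the prior for general $1\le m\le k$, since Section A.4 needs it. The present proof uses $m=1$.

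Let $D=\lfloor V/(4p)\rfloor$. If $D=0$, take $R=0$, so that there are no masking hubs. Otherwise take $R=\lceil2/\epsilon\rceil$ and $J=\lfloor p/(20RD)\rfloor$. In that case $J\ge cp^\epsilon$ and $JD^2\asymp V$. All shocks are independent, and the network has the following parts.

- There are $k-m$ known core nodes of unit variance. Each has $d$ followers of its own, with unit coefficients and unit shock variances.
- There are $m$ disjoint pools of $N=\lfloor p/(10k)\rfloor$ nodes of unit variance. One node from each pool is drawn uniformly and joins the core. Call this tuple $S$, and let $F_S$ be the matrix of the $k$ core series.
- A vector $\beta$ is drawn uniformly from $[1,2]^k$. A Poisson$(2d)$ number of nodes follow all $k$ core nodes, with coefficients $\beta$ and shock variance $v_0$.
- There are $RJ$ known masking hubs of unit variance. Hub $(r,l)$ has a Poisson$(W_{rl})$ number of followers, with unit coefficients and shock variance $v_r$.
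- A Poisson$(p/10)$ number of isolated nodes have variance $1+v_{R+1}$.

The nodes in the Poisson groups receive their labels in uniformly random order. All remaining nodes are isolated, with unit variance.

The Poisson groups have total mean at most $p/4$, so everything fits into $p$ nodes with probability tending to one. Assumptions 1 and 2(c) then hold by construction, and 2(a) holds with probability tending to one.

For 2(b), the sum is at most $p+3\sum n_l^2$, where $l$ runs over the masking hubs. The sum $\sum n_l^2$ has mean at most $6RJD^2\le0.3pD$ and variance $O(pD^3)=o(p^2D^2)$. Hence 2(b) holds with probability tending to one. Ignoring the exceptional event changes average success probabilities by $o(1)$.

Let $\xi$ collect the series of the pools and of the known core nodes. The panel can be simulated from $(\xi,Y)$ without knowing $S$. Given $(S,\beta,\xi)$, the law of $Y$ is $P_\mu$ with $\mu=F_S\beta$. We may therefore let the estimator observe $(\xi,Y)$.

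Fix $M$, and suppose that $T\le cL$ with $c$ small. Then $\Xi\le p^{\epsilon/3}$. If $R\ge1$, it follows that $J\ge2\Xi$ and $(\Xi/J)^{R/2}\le p^{-1/2}$. In both cases, Lemma 4 gives
$$\mathrm{TV}(P_\mu,P_{\mu'})\le e^{KT+s}\|\mu-\mu'\|\qquad\text{for }\|\mu\|,\|\mu'\|\le M\sqrt T. \tag{A.6}$$

*Step 2: a covering bound.* Let $m=1$. A list that finds the core contains $S$ and no other member of the pool, so it determines $S$.

Since $E\|\mu\|^2\le4kT$, we can fix $M$ so that $\Pr(\|\mu\|>M\sqrt T)\le\eta/4$. Suppose that $\mu\mapsto P_\mu$ is $e^{\Theta}$-Lipschitz in total variation on this ball. Take a net $\mathcal N$ of the ball with radius $e^{-\Theta}\eta/4$. It can be chosen with at most $(1+K\sqrt Te^\Theta)^T$ points.

Replacing $\mu$ by its nearest net point changes the success probability by at most $\eta/4$. Given $\xi$ and a net point $\bar\mu$, the probabilities $P_{\bar\mu}(\hat S=j\mid\xi)$ sum to at most one over the pool. As $S$ is uniform and independent of $\xi$,
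$$\Pr(\hat S=S)\le\frac\eta2+\frac1N\,E\sum_{\bar\mu\in\mathcal N}\sum_jP_{\bar\mu}(\hat S=j\mid\xi)\le\frac\eta2+\frac{(1+K\sqrt Te^\Theta)^T}N. \tag{A.7}$$

By (A.6), we can take $\Theta=KT+s$. For $T\le c_*T_*$ with $c_*$ small, the logarithm of the numerator is at most
$$T\log(1+e^{T_*+s})\le c_*T_*(\log2+T_*+s)\le3c_*L\le L/2 .$$
The average success probability is thus at most $\eta/2+o(1)$. So some member of $\mathcal G(d,V)$ has success probability at most $\eta$. ∎

### A.2 Proof of Proposition 1

Let $y$ be column $l$ of $I-B$. Then $d_l\ge\Omega_{ll}\ge\|y\|^2/\kappa\ge(1+n_l/\kappa^2)/\kappa$.

Column $l$ of $\Omega$ is $(I-B)'\Psi^{-1}y$. The absolute row sums of $I-B$ are at most $1+\kappa$, and $\|y\|_1\le1+\kappa n_l$. Hence $d_l\le(1+\kappa)\kappa(1+\kappa n_l)$. ∎

### A.3 Proof of Theorem 2

*Upper bounds.* Every member of $\mathcal P_\zeta$ lies in $\mathcal G(d,V)$, where $V=Kp^{2/\zeta}$ for $\zeta<2$, $V=KpL$ for $\zeta=2$, and $V=Kp$ for $\zeta>2$. Condition (2.1) holds for large $p$. For $\zeta\le2$ we have $|s|\le K\log L$, so $T_*\le K\sqrt L$. In all cases $T_*\le2L$. Now apply Theorem 1(i).

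*Lower bounds.* Use the prior of Section A.1 with $k=m=1$, and with $d$ replaced by $2\bar n_1$. The hidden core node takes rank $1$. Each rank $l\ge2$ that is not assigned to a masking hub is filled by an independent star with exactly $\bar n_l$ followers. These stars carry no information about $S$. They fit into the network because $\sum_l\bar n_l\le p/100$.

For $\zeta\ge2$, take $R=0$. Lemma 4 gives (A.6) with $s=\log(2\bar n_1/\sqrt p)$, and Step 2 of part (ii) applies. The corresponding $T_*$ is of order $\sqrt L$ if $\zeta=2$, and of order $L$ if $\zeta>2$.

For $\zeta<2$, let $T\le c_*\sqrt{L/\log L}$, and take
$$R=\lceil2L\rceil,\qquad J=\lceil e\,\Xi\rceil,\qquad D=\bar n_{2RJ}.$$
Then $RJ\le e^{KT\log L}=p^{o(1)}$ and $D=p^{1/\zeta-o(1)}$. Assign the ranks $RJ+1,\dots,2RJ$ to the masking hubs. For these ranks, $D\le\bar n_l\le3D$.

With probability tending to one, all masking hubs have between $D/2$ and $3D$ followers, and the hidden node has $(4+o(1))\bar n_1$. The network then belongs to $\mathcal P_\zeta$, and the hidden node is its largest hub.

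We have $(\Xi/J)^{R/2}\le1/p$ and $\bar n_1/D\le KRJ$. So Lemma 4 gives the Lipschitz constant $e^\Theta$ with $\Theta=KT\log L$. The logarithm of the numerator in (A.7) is at most $KT^2\log L$, which is at most $L/2$ for small $c_*$. ∎

### A.4 Proof of Theorem 3

Write $\nu=T-k$.

#### Sufficiency

Put $\rho=\sqrt V/d$, so that (3.1) reads $p^m\rho^\nu\to0$. Fix a large $M$, and condition on a value of $F$ with singular values in $[1/M,M]$. Constants may depend on $M$ unless stated otherwise.

By Lemma 2(c), applied in dimension $T$,
$$G=aI+F\Gamma F'+\mathcal E,\qquad\Gamma=\sum_{i\notin C}\gamma_ib_ib_i',\qquad\gamma_i\ge c .$$
Here $a$ and the $\gamma_i$ are functions of $F$. The remainder $\mathcal E$ consists of the centered non-core terms and the $k$ core terms. By Lemma 1, $\|\mathcal E\|\le M\sqrt V$ except with probability $K/M^2$, where this $K$ does not depend on $M$.

Suppose that $\|\mathcal E\|\le M\sqrt V$. Since $T>k$, we have $|\lambda_{\min}(G)-a|\le\|\mathcal E\|$. So the criterion in (2.4) is within $2M\sqrt V$ of $\|M_SF\Gamma F'\|$, which vanishes at $S=C$. Any minimizer $S$ therefore satisfies $\|M_SF\Gamma\|\le K\sqrt V$.

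Fix $S\ne C$. Put $U=C\setminus S$, $A=C\cap S$, $\ell=|U|$ and $r=\lceil\ell/m\rceil$. If $S$ is a minimizer, then $\|M_SF_U\Gamma_{UU}\|\le K\sqrt V$, where $F_U$ holds the series in $U$. By (d), $\Gamma_{UU}$ has $r$ eigenvalues that are at least $cd$. Let $\mathcal U$ be the image under $M_AF_U$ of the span of their eigenvectors. This $r$-dimensional space is determined by $F$. The singular values of $M_AF_U$ are at least $1/M$, so
$$\text{every unit vector of }\mathcal U\text{ is within }K\rho\text{ of }\ \operatorname{span}\{M_Ax_i:i\in S\setminus C\}. \tag{A.8}$$

Given $F$, the $\ell$ vectors $M_Ax_i$ in (A.8) are jointly Gaussian in a space of dimension $\nu+\ell$, with bounded means and bounded covariance. Their covariance is also bounded below. To see this, let $\alpha$ be supported on $S\setminus C$, and let $y$ be the non-core part of $(I+B)'\alpha$. Then $\alpha_l=y_l-\sum_{i\in S\setminus C}B_{il}y_i$ for $l\in S\setminus C$, so $\|\alpha\|\le K\|y\|$.

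Their joint density is thus at most a constant times that of independent centered spherical Gaussians with a sufficiently large variance. Under the latter law, the span in (A.8) is uniformly distributed.

By rotation invariance, we may instead fix that span as the last $\ell$ coordinates, and let $\mathcal U$ be spanned by a standard Gaussian $(\nu+\ell)\times r$ matrix. Let $Z_1$ be its first $\nu$ rows and $Z_2$ the others. For small $\rho$, (A.8) implies $\|Z_1\|\le K\rho\|Z_2\|$. This has probability at most $K\rho^{\nu r}E\|Z_2\|^{\nu r}\le K\rho^{\nu r}$.

At most $2^kp^\ell$ sets $S$ have a given $\ell$. The probability that (A.8) holds for some $S\ne C$ is therefore at most
$$K\sum_{\ell=1}^kp^\ell\rho^{\nu\lceil\ell/m\rceil}\le K\sum_{\ell=1}^k(p^m\rho^\nu)^{\ell/m}\longrightarrow0 .$$
Letting $M\to\infty$ removes the restrictions on $F$ and $\mathcal E$, uniformly over the class.

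#### Necessity

If (3.1) fails, then $e^s\le Kp^{m/\nu}$ along a subsequence. Use the prior of Section A.1 with the given $m$.

We first check (d). Let $U_1$ be the known part of $U$. If $U=U_1$, the columns in $U$ have Gram matrix at least $dI$. Otherwise add one hidden node $j\in U$. For $\alpha$ supported on $U_1\cup\{j\}$,
$$\|B\alpha\|^2\ge d\{\|\alpha_{U_1}\|^2+(\beta'\alpha)^2\}\ge d\|\alpha\|^2/(9k).$$
Since $|U_1|+1\ge\lceil|U|/m\rceil$ and $\kappa\ge3k$, condition (d) holds.

Let $\omega=cp^{-m/\nu}$, so that $N^m\omega^\nu\asymp1$. Write $\mathbf e_1,\dots,\mathbf e_T$ for the coordinate vectors. Take $\asymp\omega^{-T}$ disjoint cubes of side $\omega$, with centers within $1/(4k)$ of $\mathbf e_k$. For small $c$, (A.6) shows that $\mathrm{TV}(P_\mu,P_{\mu'})\le1/2$ whenever $\mu$ and $\mu'$ lie in the same cube.

Say that a tuple $S$ *hits* the cube $\mathcal Q$ with center $a$ if $\|F_S\|\le10k$ and $\|F_S\beta_0-a\|\le\omega/4$ for some $\beta_0\in[1,2]^k$. In that case $\Pr(\mu\in\mathcal Q\mid S,\xi)\ge c\omega^k$.

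Suppose that two distinct tuples hit $\mathcal Q$. Given $\xi$ and $\mu\in\mathcal Q$, the two corresponding laws of $Y$ are within $1/2$ in total variation. So every estimator has
$$\Pr(\hat S\ne S,\ \mu\in\mathcal Q\mid\xi)\ge cN^{-m}\omega^k .$$
Summing over the cubes and using $N^m\omega^\nu\asymp1$, we obtain
$$\Pr(\hat S\ne S)\ge c\min_{\mathcal Q}\Pr(\text{two distinct tuples hit }\mathcal Q). \tag{A.9}$$

Order the columns of $F_S$ with the known ones first. Condition on the known columns, and suppose that they lie within $1/(4k)$ of $\mathbf e_1,\dots,\mathbf e_{k-m}$ respectively. This event has probability at least $c$. We need two estimates for a fixed tuple.

*The tuple hits $\mathcal Q$ with probability at least $c\omega^\nu$.* With probability at least $c$, its first $k-1$ columns, forming a matrix $\tilde F$, lie within $1/(4k)$ of $\mathbf e_1,\dots,\mathbf e_{k-1}$. The singular values of $(\tilde F,a)$ are then in $[3/4,5/4]$. Hence
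$$\{(a-\tilde F\tilde\beta)/b:\ \tilde\beta\in[1,2]^{k-1},\ b\in[1,2]\}$$
is a bounded subset of a $k$-dimensional subspace, with $k$-dimensional volume at least $c$. The tuple hits $\mathcal Q$ if its last column is within $\omega/8$ of this set. This has probability at least $c\omega^\nu$.

*Given all columns except one hidden column, the tuple hits $\mathcal Q$ with probability at most $K\omega^\nu$.* The remaining column must lie within $\omega/4$ of a $K$-Lipschitz image of $[1,2]^k$. That neighborhood is covered by $K\omega^{-k}$ balls of radius $\omega$.

Split each pool into two halves, and let $Z$ count the hitting tuples formed from the first halves. The first estimate gives $EZ\ge c$. Of two distinct tuples, the second has a column that is not in the first. So the second estimate gives
$$EZ^2\le(1+KN^m\omega^\nu)\,EZ\le K\,EZ .$$
Hence $\Pr(Z\ge1)\ge(EZ)^2/EZ^2\ge c$. The same holds, independently, for the second halves.

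By (A.9), the error probability of every estimator stays bounded away from zero along the subsequence. ∎
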